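# Optimal 1-NN Prototypes for Smooth Decision Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many prototypes the 1-Nearest Neighbour classifier needs for an arbitrary smooth decision boundary in any dimension $d$. If the data keep a distance $\varepsilon$ from the boundary, the minimum lies between $(L/2-o(1))\varepsilon^{-(d-1)/2}$ and $(L+o(1))\varepsilon^{-(d-1)/2}$. Here $L$ is an explicit curvature integral over only the locally convex part of the boundary. The upper value is exact for a broad class of boundaries, and the factor $1/2$ cannot be improved. Boundaries that are saddle-shaped everywhere need polynomially fewer prototypes. For $N$ random training points, the expected minimum has order $N^{(d-1)/(d+1)}$ exactly when the boundary has a convex point. For compact boundaries we give a polynomial-time algorithm that attains this order from the labelled points alone.

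## 1 Background

The 1-Nearest Neighbour (1-NN) classifier gives each point the label of the closest stored example. Since Hart (1968), many methods have been proposed for replacing the training set by a few prototypes, either selected from the data or placed freely (Triguero et al., 2012). Optimal selection is NP-hard (Wilfong, 1991). Known guarantees bound the number of prototypes through the margin (Gottlieb et al., 2014), the number of border points (Flores-Velazco and Mount, 2019), or regularity conditions on the distribution (Kerem and Weiss, 2023). Sucholutsky and Schonlau (2020) asked how the *optimal* number and arrangement depend on the geometry of the classes. They analysed concentric circles and called for other difficult geometries to be identified.

Some cases are understood. Prototypes mirrored across a boundary can reproduce polygonal regions (Salzberg et al., 1995; Bishop, 2016) and approximate smooth surfaces (Abdelkader et al., 2018). Reflecting one point in the facets of a convex polytope reproduces that polytope (see Gunn and Kuncheva, 2019). For a single convex class, this gives access to the sharp theory of approximation by polytopes (Schneider, 1981; Gruber, 1993; Böröczky, 2000). These constructions suggest a cost of order $\varepsilon^{-(d-1)/2}$ wherever the boundary is curved, and triangulations do pay this cost on saddles (Atariah et al., 2018). To our knowledge, the optimal number of prototypes has not been determined for general smooth boundaries.

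We show that only convex curvature contributes to the leading term. We find this term up to a sharp factor of two, and exactly when no two convex parts of the boundary face each other (Corollary 9). For a boundary in $\mathbb R^3$ with negative curvature, $O(\varepsilon^{-3/4})$ prototypes suffice, against order $\varepsilon^{-1}$ for a sphere (Theorem 4). The saving is possible because $m$ prototypes can create far more than $m$ boundary facets. We then determine the optimal order for random training sets (Corollary 11) and attain it by a modification of Hart's rule (Theorem 12). Every method that returns a selective subset, in the sense of Ritter et al. (1975), is polynomially worse.

The curvature integral, and the comparison of caps with ellipsoids in Step 2 of Theorem 6, come from the work of Schneider and Gruber. The exponent $(d-1)/(d+1)$ is familiar from random polytopes (Bárány, 1992). The counting argument in Theorem 8 is in the spirit of work on empty convex sets in random samples (Balko et al., 2022).

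## 2 Theory

### 2.1 Preliminaries

Fix $d\ge2$ and write $n=d-1$. The decision boundary $M$ is an embedded $C^2$ hypersurface without boundary that is closed as a subset of $\mathbb R^d$. It may be disconnected, and its surface measure is $\sigma$. Each component of $\mathbb R^d\setminus M$ has a label, and the labels on the two sides of $M$ differ everywhere. The data lie in a bounded open set $D$ with $\sigma(M\cap\partial D)=0$.

Prototypes are labelled points placed anywhere in $\mathbb R^d$. They classify $x$ correctly if every prototype nearest to $x$ has the label of $x$. The *cell* of a prototype is the closed convex set of points to which it is nearest. We study two quantities.

- $P(\varepsilon)$ is the least number of prototypes that correctly classify $X_\varepsilon=\{x\in D:\operatorname{dist}(x,M)\ge\varepsilon\}$.
- $P_N$ is the least number that correctly classify $N$ independent training points. These are drawn from a density on $D$ that is bounded above and below by positive constants.

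A *frame* at $\xi\in M$ is a system of orthonormal coordinates $(y,z)\in\mathbb R^n\times\mathbb R$, centred at $\xi$, in which $M$ is locally a graph $z=f(y)$ with $f(0)=0$ and $\nabla f(0)=0$. The eigenvalues of $H=D^2f(0)$ are the principal curvatures. All our frames are centred in a fixed compact part of $M$, so their estimates are uniform. Constants $c,C>0$ may change from line to line and never depend on $\varepsilon$ or $N$.

We call $\xi$ a *convex point* if $H$ is definite. At such a point, $\nu(\xi)$ is the unit normal pointing away from the locally convex side. Put $g(\xi)=\sqrt{|\det H|}$ at convex points and $g(\xi)=0$ elsewhere. With $|H|=(H^2)^{1/2}$,

$$g=2^{-n/2}\max_{s=\pm1}\sqrt{\det(|H|-sH)},$$

so $g$ is continuous.

Let $\kappa_n$ be the volume of the unit ball in $\mathbb R^n$, and let $\vartheta_n$ be the density of the thinnest covering of $\mathbb R^n$ by equal balls. Thus $\vartheta_1=1$ and $\vartheta_2=2\pi/\sqrt{27}$. We use the following standard property (Kershner, 1939; Rogers, 1964). For a Jordan measurable set $U$ and an ellipsoid $E$, the least number of translates of $\rho E$ that cover $U$ is

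$$(\vartheta_n|U|+o(1))/|\rho E|\qquad(\rho\to0).\tag{1}$$

The upper estimate holds for every compact $U$, by approximation from outside. Our constant is

$$L=\frac{\vartheta_n}{2^n\kappa_n}\int_{M\cap D}g\,d\sigma .$$

### 2.2 Upper bounds

We cover $M$ with small clusters of prototypes. Within a cluster, the two labels approximate convex functions whose Hessians are close to $|H|-H$ and $|H|+H$. The cost of each label is proportional to the square root of the corresponding determinant. At a saddle, both determinants vanish.

Fix a frame and a constant $\Lambda$. Let $0<\delta\le h\le1$ with $\delta$ small, and put $B=\{|y|\le4\delta\}$. Let $G\in C^2(B)$ satisfy $G(0)=0$, $\nabla G(0)=0$ and $\|D^2G\|\le\Lambda$. Set $\theta=C_0\delta^2/h$, where $C_0$ is a large constant depending on $M$, $D$ and $\Lambda$.

**Lemma 1 (One Cluster).** *For $y\in B$ and $s=\pm1$ there is a point $a^s(y)=(\alpha,h\tau)$ with*

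$$|\alpha|\le Ch\delta,\qquad|\tau-s|\le\theta,\qquad|a^s(y)|^2=h^2+O(h\delta^2),$$

*for which the following holds. Suppose that there are matrices $A_{+1},A_{-1}$ with*

$$0\preceq D^2(G-\tau f)\preceq A_s\ \text{ on }B\quad\text{whenever }|\tau-s|\le\theta.\tag{2}$$

*Given finite sets $Y_{+1},Y_{-1}\subset B$, form the cluster of all points $a^s(y)$ with $y\in Y_s$, each labelled as the side $s(z-f(y))>0$ of $M$. This cluster correctly classifies $x=(y',f(y')+t)$, where $y'\in B$ and $st>0$, provided some $y\in Y_s$ satisfies*

$$(y'-y)^TA_s(y'-y)<4(1-\theta)|t|.\tag{3}$$

*Proof.* Write $\varphi=G-\tau f$ and consider the following equation for $\tau$:

$$\tau^2=1-|\nabla\varphi(y)|^2-\frac2h\big(\varphi(y)-y\cdot\nabla\varphi(y)\big).$$

For $|\tau|\le2$ the right side is continuous and equals $1+O(\delta^2/h)$. By the intermediate value theorem there is a solution with $|\tau-s|\le\theta$. Put $a=a^s(y)=(h\nabla\varphi(y),h\tau)$. The equation says that $|a|^2=h^2-2h(\varphi(y)-y\cdot\nabla\varphi(y))$, and the three estimates follow.

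Expanding the square gives

$$|x-a|^2=|x|^2+h^2-2hG(y')+2h\,(R-\tau t),$$

where $R=\varphi(y')-\varphi(y)-\nabla\varphi(y)\cdot(y'-y)$. Only $R-\tau t$ depends on the prototype. By (2), $0\le R\le\frac12(y'-y)^TA_s(y'-y)$.

Every prototype with the wrong label therefore has $R-\tau t\ge(1-\theta)|t|$. The prototype supplied by (3) has $R-\tau t<2(1-\theta)|t|-(1-\theta)|t|$, so it is strictly closer. ∎

We next join clusters together. Fix $0<r<1$. Let $h$ be small in terms of $r$, $M$, $D$ and $\Lambda$, and let $\delta\le h$ and $\varepsilon\le\delta^2$. Choose a maximal $\delta$-separated set $\xi_1,\dots,\xi_J$ in

$$W_r=\{\xi\in M:\operatorname{dist}(\xi,D)\le5r\}.$$

Then $J=O(\delta^{-n})$. At each $\xi_i$ place a nonempty cluster from Lemma 1, which we may translate along its $z$-axis by at most $\varepsilon$. Add a maximal $r$-separated subset of $X_r$, with its true labels. These $O_r(1)$ extra points are the *fillers*.

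In the frame at $\xi_i$, let $V_i$ be the set of $y\in B$ for which $\xi=(y,f(y))$ satisfies

$$|\xi-\xi_i|\le3\delta\quad\text{and}\quad|\xi-\xi_i|^2\le|\xi-\xi_j|^2+C_1h\delta^2\ \text{ for all }j.$$

Here $C_1$ is a large constant depending on $M$, $D$ and $\Lambda$.

**Lemma 2 (Joining Clusters).**

*(a) Suppose $\operatorname{dist}(x,M)\le\varepsilon$ and $\operatorname{dist}(x,D)\le2r$. Then every prototype nearest to $x$ belongs to a cluster $i$ in whose frame $x=(y,f(y)+t)$ with $y\in V_i$.*

*(b) If each cluster $i$ correctly classifies the points $(y,f(y)+t)$ with $y\in V_i$ and $\varepsilon\le|t|\le2\varepsilon$, then the whole set correctly classifies $X_\varepsilon$.*

*(c) As $h=\delta\to0$, we have $\sum_i|V_i|=O(1)$ and $\limsup\sum_i g(\xi_i)|V_i|\le\int_{W_{2r}}g\,d\sigma$.*

*Proof.* (a) Some centre is within $2\delta$ of $x$, so some cluster prototype is closer to $x$ than every filler. In the frame at any $\xi_i$, the last coordinate of $x$ is $O(|x-\xi_i|^2+\delta^2)$. The estimates of Lemma 1 then show that every prototype $a$ of cluster $i$ satisfies

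$$|x-a|^2=h^2+|x-\xi_i|^2+O\big(h(\delta^2+|x-\xi_i|^2)\big).$$

If $a$ is a nearest prototype, comparison with the cluster at the nearest centre gives $|x-\xi_i|\le\frac52\delta$ and $|x-\xi_i|^2\le\min_j|x-\xi_j|^2+Ch\delta^2$.

Write $x=(y,f(y)+t)$, so that $\operatorname{dist}(x,M)\le|t|\le2\varepsilon$. Replacing $x$ by $(y,f(y))$ changes its squared distances to centres within $6\delta$ by $O(\delta\varepsilon)=O(h\delta^2)$. More distant centres impose no condition. Hence $y\in V_i$.

(b) Every prototype has the true label of its location, and every point of $D$ is within $2r$ of a prototype. Suppose $x\in X_\varepsilon$ has a nearest prototype $a$ with the wrong label. The segment from $x$ to $a$ lies in the cell of $a$ and crosses $M$. Let $x'$ be its first point at distance $\varepsilon$ from $M$. Then $x'$ has the label of $x$, and $a$ is nearest to $x'$. By (a), this contradicts the hypothesis on the cluster containing $a$.

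(c) The parts of $M$ on which the various $\xi_i$ are the unique nearest centre are disjoint, and projection does not increase their area. At any remaining $y\in V_i$, one of the functions

$$y\mapsto|\xi-\xi_i|^2-|\xi-\xi_j|^2,\qquad\delta\le|\xi_j-\xi_i|\le6\delta,$$

has its value in $[0,C_1h\delta^2]$. There are $O(1)$ such functions, and each has derivative at least $c\delta$ in a fixed direction. The remaining part of $V_i$ thus has measure $O(h\delta^n)$. These parts contribute $O(h)$ in total, and the claim follows from the continuity of $g$. ∎

**Theorem 3 (Upper Bound – General Boundary).** *As $\varepsilon\to0$, $P(\varepsilon)\le(L+o(1))\varepsilon^{-n/2}$.*

*Proof.* Fix $r$ and $0<\eta<1$, and take $h=\delta$. In each frame use $G(y)=\frac12y^T(|H|+\eta I)y$. For small $\delta$ we have $\|\tau D^2f-sH\|\le\eta$ on $B$. So (2) holds with

$$A_s=|H|-sH+2\eta I.$$

Let $s^*$ maximize $\det(|H|-sH)$. The two determinants have product $\det(|H|^2-H^2)=0$, so

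$$\sqrt{\det A_{s^*}}\le2^{n/2}g(\xi_i)+C\sqrt\eta,\qquad\sqrt{\det A_{-s^*}}\le C\sqrt\eta.$$

Put $\gamma=\eta^{1/(2n)}$ and translate the cluster by $-s^*(1-\gamma)\varepsilon$ along the $z$-axis. Relative to the translated graph, the points in Lemma 2(b) have vertical distance at least $\varepsilon_{s^*}=(2-\gamma)\varepsilon$ on side $s^*$. On the other side they have vertical distance at least $\varepsilon_{-s^*}=\gamma\varepsilon$.

Choose $Y_s$ to be the centres of a thinnest covering of $V_i$ by translates of the ellipsoid $\{e:e^TA_se<4(1-\theta)\varepsilon_s\}$. For small $\varepsilon$ these centres lie in $B$. Lemmas 1 and 2 show that $X_\varepsilon$ is classified correctly, and (1) gives

$$\limsup_{\varepsilon\to0}\varepsilon^{n/2}P(\varepsilon)\le\frac{\vartheta_n}{\kappa_n}\sum_i|V_i|\left(\frac{2^{n/2}g(\xi_i)}{\big(4(1-\theta)(2-\gamma)\big)^{n/2}}+C\eta^{1/4}\right).$$

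Let $\delta\to0$, then $\eta\to0$, then $r\to0$. By Lemma 2(c) and $\sigma(M\cap\partial D)=0$, the limit is at most $L$. ∎

With two more derivatives, the saving on saddles becomes a power of $\varepsilon$.

**Theorem 4 (Upper Bound – Saddle Boundary).** *Suppose $M$ is $C^4$ and has at least $q\ge1$ positive and at least $q$ negative principal curvatures at every point of $M\cap\overline D$. Then $P(\varepsilon)=O(\varepsilon^{-n/2+q/4})$.*

*Proof.* Fix $r$ so small that the hypothesis holds on $W_r$, with the $2q$ curvatures bounded away from zero. In each frame choose principal coordinates $y=(u,v,w)$, where $u\in\mathbb R^q$ corresponds to the negative curvatures and $v\in\mathbb R^q$ to the positive ones. Let $H_u,H_v$ be the corresponding blocks of $H$.

Let $f_2$ and $f_3$ be the quadratic and cubic Taylor terms of $f$. The remainder has Hessian $O(\delta^2)$ on $B$. Define

$$G_2=\tfrac12\big(-u^TH_uu+v^TH_vv+(1+\|H\|)|w|^2\big),$$

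$$G_3=(\text{terms of }f_3\text{ of degree}\ge2\text{ in }v)-(\text{terms of }f_3\text{ of degree}\ge2\text{ in }u).$$

No cubic monomial belongs to both groups. Fix a small constant $h$, and take $\delta=\varepsilon^{1/4}$ and $G=G_2+G_3+\frac12C_2\delta^2|y|^2$. For small $\delta$, the bound $\Lambda$ does not depend on $h$ or $C_2$.

Consider $s=+1$. The form $G_2-f_2$ does not involve $v$ and is uniformly positive definite in $(u,w)$. The polynomial $G_3-f_3$ has degree at most one in $v$. Split a vector $e$ into its $(u,w)$-part $e'$ and its $v$-part $e_v$. For $|\tau-1|\le\theta$,

$$e^TD^2(G-\tau f)e=Q(e')+O\big(\delta|e'|^2+\delta|e'||e_v|\big)+\big(C_2\delta^2+O(\delta^2/h)\big)|e|^2,$$

where $c|e'|^2\le Q(e')\le C|e'|^2$. If $C_2$ is large in terms of $h$, this expression lies between $0$ and $C(|e'|^2+\delta^2|e_v|^2)$. That proves (2) for $s=+1$. The case $s=-1$ is the same with $u$ and $v$ exchanged.

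Condition (3) therefore holds for all $|t|\ge\varepsilon=\delta^4$ if $Y_s$ is a grid with spacing $c\delta^2$ in $n-q$ directions and $c\delta$ in the other $q$. Each cluster has $O(\delta^{-(n-q)})$ points, and there are $O(\delta^{-n})$ clusters. Lemma 2(b) completes the proof. ∎

**Corollary 5 (Upper Bound – Random Training Set).** *We always have $\mathbb EP_N=O(N^{n/(n+2)})$. If $M\cap D$ has no convex point, then $\mathbb EP_N=o(N^{n/(n+2)})$. Under the hypotheses of Theorem 4, $\mathbb EP_N=O(N^{b/(b+1)})$ with $b=n/2-q/4$.*

*Proof.* Run the construction of Theorem 3 without translating the clusters, using $\varepsilon_s=\varepsilon$ on both sides. For small $\varepsilon$ it has at most $A\varepsilon^{-n/2}$ prototypes. Here $A$ is finite, and it can be made arbitrarily small if $g=0$ on $M\cap D$.

Now let $x$ be a training point within $\varepsilon$ of $M$. For each cluster $i$ in whose frame $x=(y,f(y)+t)$ with $y\in V_i$ and $|t|\le2\varepsilon$, add $y$ to $Y_{\operatorname{sign}t}$. The number of such clusters is bounded in terms of $d$. Condition (3) now holds for $x$, so $x$ is classified correctly by Lemma 2(a). Enlarging the sets $Y_s$ preserves (3) for all other points.

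Hence $\mathbb EP_N\le A\varepsilon^{-n/2}+CN\varepsilon$, with $C$ independent of $A$. Taking $\varepsilon=(A/N)^{2/(n+2)}$ proves the first two claims. For the third, use the clusters of Theorem 4 and $\varepsilon=N^{-1/(b+1)}$. ∎

### 2.3 Lower bounds

The arguments here use only that the cells are closed convex sets with disjoint interiors, and that no cell contains data of two labels. They apply equally to any other classifier with such cells.

Say that distinct convex points $\xi,\xi'$ *face each other* if

$$(\xi'-\xi)\cdot\nu(\xi)\ge0\quad\text{and}\quad(\xi-\xi')\cdot\nu(\xi')\ge0.$$

A single cell may be able to serve two such points. The main step below shows that a negligible number of cells can serve three.

**Theorem 6 (Lower Bound – General Boundary).** *As $\varepsilon\to0$, $P(\varepsilon)\ge(L/2-o(1))\varepsilon^{-n/2}$. If no two convex points of $M\cap D$ face each other, then $P(\varepsilon)\ge(L-o(1))\varepsilon^{-n/2}$.*

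*Proof.* Let $S$ be an optimal set of prototypes. By Theorem 3, $|S|\le C\varepsilon^{-n/2}$. Fix a small $\gamma>0$.

*Step 1: choosing patches.* A *patch* is the graph of $f$ over a small closed ball $U$ centred at $0$, in a frame at a convex point $\xi$ whose $z$-axis is $\nu(\xi)$. We require the following.

- A cylinder $U\times[-\rho,\rho]$ lies in $D$ and meets $M$ exactly in the patch, with $|f|<\rho$ on $U$.
- On a neighbourhood of $U$, we have $|\nabla f|\le\gamma$ and $-D^2f\succeq(1-\gamma)|H|$.
- The integral of $g$ over the patch is at most $(1+\gamma)g(\xi)|U|$.

All sufficiently small balls $U$ qualify. We claim that finitely many disjoint patches can be chosen so that they carry all but $\gamma$ of $\int_{M\cap D}g\,d\sigma$, and no hyperplane is tangent to two of them.

Take a compact set $F$ of convex points in $M\cap D$ whose relative interior carries all but $\gamma/2$ of the integral. Let $Z$ consist of the points of $F$ whose tangent hyperplane is also tangent at another point of $F$. The normal is locally injective at convex points, so $Z$ is closed.

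Near two points with a common tangent hyperplane, parametrize $M$ by the unit normal $\omega$, as $\xi_1(\omega)$ and $\xi_2(\omega)$. Common tangent hyperplanes correspond to zeros of $(\xi_1(\omega)-\xi_2(\omega))\cdot\omega$. At a zero, the gradient of this function on the sphere is $\xi_1-\xi_2\ne0$. The zeros therefore have measure zero, and so does $Z$. Vitali's covering theorem, applied in $\operatorname{int}F\setminus Z$, proves the claim.

*Step 2: each cell covers little of a patch.* Put $\varepsilon'=(1+\gamma)\varepsilon$. For small $\varepsilon$, the points of a cylinder with $|z-f(y)|\ge\varepsilon'$ belong to $X_\varepsilon$. The *contact* of a prototype with patch $j$ is the set of $y\in U_j$ for which $(y,f(y)+\varepsilon')$ lies in its cell. The contacts cover $U_j$.

A cell with a nonempty contact is disjoint from the compact convex set $\{y\in U_j,\ -\rho\le z\le f(y)-\varepsilon'\}$, which has the other label. A strictly separating hyperplane cannot be vertical, so write it as $z=\ell(y)$. The convex function $\psi=\ell-f$ is at least $-\varepsilon'$ on $U_j$ and at most $\varepsilon'$ on the contact.

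If $y_0$ minimizes $\psi$ on $U_j$, then $\psi(y)\ge\psi(y_0)+\frac12(1-\gamma)(y-y_0)^T|H|(y-y_0)$ on $U_j$. The contact thus lies in a translate of

$$E_j=\Big\{e:e^T|H|e\le\frac{4\varepsilon'}{1-\gamma}\Big\},\qquad|E_j|=\frac{\kappa_n}{g_j}\Big(\frac{4\varepsilon'}{1-\gamma}\Big)^{n/2},$$

where $g_j$ is the value of $g$ at the centre of the patch.

*Step 3: there are many large contacts.* Fix $\beta>0$. Call a contact *large* if its measure is at least $\beta\varepsilon^{n/2}$, and let $m_j$ count the large contacts with patch $j$. The corresponding $m_j$ translates of $E_j$ cover $U_j$ apart from a set of measure at most $|S|\beta\varepsilon^{n/2}\le C\beta$.

Pack a maximal family of disjoint translates of $\gamma E_j$ into the uncovered set. It has at most $C\beta/(\gamma^n|E_j|)$ members. By maximality, translates of $(1+\gamma)E_j$ at the old and new centres cover $U_j$, apart from a boundary layer of width $O(\sqrt\varepsilon)$. By (1),

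$$m_j\ge\frac{\vartheta_n|U_j|(1+\gamma)^{-n}-C\beta\gamma^{-n}-o(1)}{|E_j|}.\tag{4}$$

Given $\zeta>0$, we can therefore choose first $\gamma$, then the patches, then $\beta$, so that for small $\varepsilon$

$$\sum_jm_j\ge(L-\zeta)\varepsilon^{-n/2}.\tag{5}$$

From now on, constants may depend on these choices.

*Step 4: few cells have three large contacts.* Let $Q$ be a cell with large contacts on three patches, intersected with a fixed ball containing $D$. Choose $x_1,x_2,x_3\in Q$ from the three contacts, lying above points $\xi_1,\xi_2,\xi_3$ of $M$. Their mutual distances are at least $c$. Number them so that $x_1$ and $x_3$ are farthest apart.

We first show that $Q$ contains a ball of radius $c\sqrt\varepsilon$. A large contact has diameter $O(\sqrt\varepsilon)$ and measure at least $\beta\varepsilon^{n/2}$. Its width in each direction of $\mathbb R^n$ is therefore at least $c\sqrt\varepsilon$. The corresponding points of $Q$ lie within $O(\varepsilon)$ of the tangent hyperplane at $\xi_i$.

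Let $\pi_i$ be orthogonal projection onto that tangent space. The width of $Q$ in a unit direction $e$ is at least

$$\max\big\{c\sqrt\varepsilon\,|\pi_1e|,\ c\sqrt\varepsilon\,|\pi_3e|,\ |e\cdot(\xi_1-\xi_3)|\big\}-O(\varepsilon).$$

No hyperplane is tangent to two patches. By compactness, one of $|\pi_1e|$, $|\pi_3e|$ and $|e\cdot(\xi_1-\xi_3)|$ is at least $c$. All widths of $Q$ are thus at least $c\sqrt\varepsilon$, and John's ellipsoid theorem gives the ball.

Put $\mu=\varepsilon^{1/8}$. There are two cases.

Suppose some point of $Q$ is at distance at least $\mu^2$ from the line $x_1x_3$. Then $Q$ contains a triangle of area at least $c\mu^2$. It also contains the Minkowski average of this triangle and the ball, whose volume is at least $c\mu^2\varepsilon^{(d-2)/2}=c\varepsilon^{n/2-1/4}$. Cells have disjoint interiors, so $O(\varepsilon^{-n/2+1/4})$ of them fall in this case.

Otherwise $Q$ lies within $\mu^2$ of the line. The projection $x_0$ of $x_2$ onto the line lies between $x_1$ and $x_3$, at distance at least $c$ from both. Let $I\subset Q$ be the segment of the line with centre $x_0$ and length $2\mu$. Use a frame at $\xi_2$ with $z$-axis $\nu(\xi_2)$.

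We have $z(x_0)=O(\mu^2)$. We also have $z\ge-C\mu^2$ on $I$, since $I$ contains no data from the convex side. As $z$ is affine on $I$, it follows that $|z|\le C\mu^2$ on $I$. The part of $Q$ that projects onto $I$ therefore lies within $C\mu^2$ of $M$.

Joining the ball to $x_1$ or $x_3$ shows that each cross-section of this part, orthogonal to $I$, contains an $n$-ball of radius $c\sqrt\varepsilon$. So the part has volume at least $c\mu\varepsilon^{n/2}$. The $C\mu^2$-neighbourhood of $M$ has volume $O(\mu^2)$ inside our fixed ball. Hence $O(\mu\varepsilon^{-n/2})$ cells fall in this case.

The number of patches is fixed, so $\sum_jm_j\le2|S|+o(\varepsilon^{-n/2})$. Together with (5), this proves the first claim.

*Step 5: no facing points.* Suppose a cell has contacts on two patches, above $\xi$ and $\xi'$. By the hypothesis and compactness, we may name them so that $(\xi'-\xi)\cdot\nu(\xi)\le-c$. The segment between the two contact points then enters the convex side near $\xi$ to a depth independent of $\varepsilon$. For small $\varepsilon$ it contains data of two labels, which is impossible. Thus $\sum_jm_j\le|S|$, and (5) proves the second claim. ∎

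**Theorem 7 (Lower Bound – Curvatures of One Sign).** *If some point of $M\cap D$ has $p\ge1$ nonzero principal curvatures of the same sign, then $P(\varepsilon)\ge c\varepsilon^{-p/2}$ for small $\varepsilon$.*

*Proof.* Orient the frame so that these curvatures are negative. Restrict $y$ to a small $p$-dimensional ball in the span of their directions. On this ball, $f$ is strongly concave and $|\nabla f|\le1/2$.

Suppose $(y,f(y)+2\varepsilon)$ and $(y',f(y')+2\varepsilon)$ lie in one cell. Their midpoint has $z-f\le2\varepsilon-c|y-y'|^2$. This value must exceed $-2\varepsilon$, since otherwise the midpoint is a data point with the other label. Each cell therefore accounts for a subset of the ball with diameter $O(\sqrt\varepsilon)$, and at least $c\varepsilon^{-p/2}$ cells are needed. ∎

A cell can pass through the wrong class without meeting a training point, so random data need a separate argument.

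**Theorem 8 (Lower Bound – Random Training Set).** *If $M\cap D$ has a convex point, then $\mathbb EP_N\ge cN^{n/(n+2)}$ for large $N$.*

*Proof.* Work in the cylinder of one patch, where $t(x)=z-f(y)$ is a convex function. Put $\varepsilon=N^{-2/(n+2)}$. For a small $\lambda\in(0,1)$, let $\Sigma$ be the shell $0<t\le\lambda\varepsilon$. The constants below do not depend on $\lambda$.

The expected number of training points in $\Sigma$ is between $c\lambda N\varepsilon$ and $C\lambda N\varepsilon$. The expected number in $\Sigma$ within horizontal distance $T\sqrt\varepsilon$ of a given location is $O(\lambda T^n)$.

Put $k=d+4+n(d+2)$. Call a set of $k$ training points in $\Sigma$ *free* if its convex hull contains no training point with $t<0$. Assign each training point to one cell that contains it. A cell that receives $j\ge k$ points of $\Sigma$ yields at least $j-k+1$ free sets. Therefore

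$$\#\{\text{training points in }\Sigma\}\le(k-1)P_N+\#\{\text{free sets}\}.\tag{6}$$

We show that the expected number of free sets is $O(\lambda^2N\varepsilon)$. Fix a large constant $T_0$. Sets of horizontal diameter at most $T_0\sqrt\varepsilon$ contribute $O(\lambda^kN\varepsilon)$.

Now consider sets of horizontal diameter between $T\sqrt\varepsilon$ and $2T\sqrt\varepsilon$, where $T=2^iT_0$ and $i\ge0$. Order the points so that $x_1,x_2$ attain this diameter, and so that $x_1,\dots,x_{d+3}$ include the vertices of a simplex of largest volume spanned by the set. Condition on these first $d+3$ points, and let $v$ be the volume of their convex hull $W$.

All $k$ points have barycentric coordinates in $[-1,1]$ with respect to the largest simplex. They thus lie in a convex set $\Pi$ of volume at most $Cv$ that is determined by the conditioning. Since $\Pi$ contains a chord of length at least $T\sqrt\varepsilon$ in the direction $x_2-x_1$, its projection along that direction has area at most $Cv/(T\sqrt\varepsilon)$.

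That direction has bounded slope, so $t$ is uniformly strongly convex along it. Every line in that direction therefore meets $\Sigma$ in length $O(\sqrt\varepsilon)$. Consequently

$$\operatorname{vol}(\Pi\cap\Sigma)\le Cv/T.$$

At the midpoint of $x_1x_2$ we have $t\le\varepsilon-cT^2\varepsilon\le-2\varepsilon$, and on $W$ we have $t\le\varepsilon$. By convexity, $t<0$ on the half-size copy of $W$ about this midpoint. If the set is free, the other $N-k$ training points avoid this copy, which has probability at most $e^{-cNv}$.

The expected number of free sets at this scale is therefore at most

$$C\,\lambda N\varepsilon\,(\lambda T^n)^{d+2}\,\sup_{v>0}\Big(\frac{Nv}{T}\Big)^{k-d-3}e^{-cNv}\le\frac{C\lambda^2N\varepsilon}{T}.$$

Summing over $T$ proves the bound on free sets. Now (6) gives $(k-1)\mathbb EP_N\ge(c\lambda-C\lambda^2)N\varepsilon$. Choose $\lambda$ small and note that $N\varepsilon=N^{n/(n+2)}$. ∎

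### 2.4 Exact and approximate solutions

**Corollary 9 (Optimal Number of Prototypes).** *For every boundary as in Section 2.1,*

$$\frac L2\le\liminf_{\varepsilon\to0}\varepsilon^{(d-1)/2}P(\varepsilon)\le\limsup_{\varepsilon\to0}\varepsilon^{(d-1)/2}P(\varepsilon)\le L.$$

*If no two convex points of $M\cap D$ face each other, the limit exists and equals $L$. The constant $1/2$ cannot be increased in any dimension.*

*Proof.* Only the last claim goes beyond Theorems 3 and 6. Let $M=\{|z|=1+|y|^2/4\}$ and $D=\{|y|<\rho,\ |z|<2\}$, with $\rho$ small. Then $L=2\vartheta_n\rho^n8^{-n/2}(1+O(\rho^2))$.

Place one prototype at each of $(0,\pm(2+2\varepsilon))$. For the middle class use points $(y_i,0)$, where the $y_i\ne0$ are the centres of a thinnest covering of $\{|y|\le\rho\}$ by balls of radius $\sqrt{(8-\rho^2)\varepsilon}$. With $\Delta=\min_i|y-y_i|$, the classifier changes label at

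$$|z|=1+\varepsilon+\frac{|y|^2-\Delta^2}{4+4\varepsilon}.$$

For $|y|<\rho$ this differs from $1+|y|^2/4$ by less than $\varepsilon$, so $X_\varepsilon$ is classified correctly. By (1), the number of prototypes is $(\frac12+O(\rho^2)+o(1))L\varepsilon^{-n/2}$. ∎

In this example the two sheets together cost about as much as one sheet alone. No formula that simply integrates a local quantity over $M$ can therefore be exact for all boundaries.

The exact case includes every family of nested convex surfaces and the torus of revolution. For concentric circular boundaries of radii $R_1,\dots,R_k$ inside $D$, it gives

$$P(\varepsilon)\sim\frac{\pi}{2\sqrt\varepsilon}\sum_{i=1}^k\sqrt{R_i}.$$

Here the circles are fixed and the gap between classes shrinks. This is a different limit from that of Sucholutsky and Schonlau, who increase the number of circles.

**Corollary 10 (Optimal Distribution of Prototypes).** *Suppose that $L>0$ and no two convex points of $M\cap D$ face each other. Let $S_\varepsilon$ classify $X_\varepsilon$ correctly, with $|S_\varepsilon|\sim P(\varepsilon)$. Then all but $o(|S_\varepsilon|)$ of its prototypes can each be assigned a convex point within $2\varepsilon$ of its cell, so that the empirical distribution of these points converges weakly to the probability measure proportional to $g\,d\sigma$ on $M\cap D$.*

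*Proof.* The proof of Theorem 6 applies to $S_\varepsilon$. By Step 5, each prototype has a large contact on at most one patch. If it has one, assign it a point of $M$ below that contact.

The lower bounds (4) sum to at least $(L-\zeta)\varepsilon^{-n/2}$, while $\sum_jm_j\le|S_\varepsilon|=(L+o(1))\varepsilon^{-n/2}$. So the counts $m_j$ exceed these bounds by at most $(\zeta+o(1))\varepsilon^{-n/2}$ in total, and at most that many prototypes are unassigned. Now let $\zeta$, $\gamma$ and the diameters of the patches tend to zero sufficiently slowly as $\varepsilon\to0$. ∎

For saddles, Theorems 4 and 7 leave a gap. In $\mathbb R^3$, for example, they place $P(\varepsilon)$ between orders $\varepsilon^{-1/2}$ and $\varepsilon^{-3/4}$ for a negatively curved $C^4$ boundary. The lower exponent is attained for every signature. Take the boundary

$$z=(|v|^2-|u|^2)/4,\qquad u\in\mathbb R^p,\quad v\in\mathbb R^{n-p},\quad p\ge n-p,$$

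and prototypes $(u_i,0,1)$ and $(0,v_j,-1)$ on grids of spacing $c\sqrt\varepsilon$. At vertical offset $t$ from the boundary, the squared distances to the two families differ by $4t+O(c^2\varepsilon)$. Thus $O(\varepsilon^{-p/2})$ prototypes suffice.

Combining Corollary 5 and Theorem 8 gives the answer for random data.

**Corollary 11 (Optimal Compression of a Training Set).** *If $M\cap D$ has a convex point, then $\mathbb EP_N=\Theta(N^{(d-1)/(d+1)})$. Otherwise $\mathbb EP_N=o(N^{(d-1)/(d+1)})$.*

## 3 Computational Results

The constructions above require $M$. We now attain the order in Corollary 11 using only the training set. Hart's rule repeatedly stores a misclassified point. Algorithm 1 does the same, but when the point is near another class it also stores its mirror image in a locally fitted hyperplane.

> **Algorithm 1: MirrorCNN**
>
> Set $\delta=N^{-1/(d+1)}$ and $S=\emptyset$. Fix a set $\mathcal V$ of $O(\delta^{-n})$ unit vectors such that every unit vector is within $\delta$ of one of them.
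>
> **While** some training point $x$ is not correctly classified by $S$:
>
> 1. Add $x$ to $S$ with its own label.
> 2. **If** a training point $x'$ with a different label satisfies $|x-x'|\le\delta$:
>    - Split the training points within $(d+4)\delta$ of $x$ into the set $F$ with the label of $x$ and the set $E$ of all others.
>    - Choose $v\in\mathcal V$ minimizing $\max_{w\in F}v\cdot w-\min_{w\in E}v\cdot w$.
>    - Set $b=\delta^2+\max_{w\in F}v\cdot w$.
>    - Add $x^*=x+2(b-v\cdot x)v$ to $S$ with the label of $x'$.
>
> **Return** $S$.

**Theorem 12 (Optimality of MirrorCNN).** *Suppose $M$ is compact, nonempty and contained in $D$. Almost surely, Algorithm 1 returns prototypes that correctly classify the whole training set, using $O(N^3)$ arithmetic operations for fixed $d$. Moreover,*

$$\mathbb E|S|=O\big(N^{(d-1)/(d+1)}\big)=O(\mathbb EP_N).$$

*Proof.* Almost surely no mirror image coincides with a training point. A stored point is then always classified correctly, so there are at most $N$ iterations. Each costs $O(N^2)$ operations. A point of $M$ farthest from the origin is convex, so the second equality follows from Theorem 8. It remains to bound the expected number of iterations.

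Let $N$ be large, and suppose $x$ receives a mirror image. Then $x$ is within $\delta$ of $M$. The ball of radius $(d+4)\delta$ about $x$ lies in $D$ and contains just two labels. Inside it, $M$ is within $O(\delta^2)$ of a hyperplane. A vector of $\mathcal V$ close to the normal of that hyperplane gives an objective value of at most $C\delta^2$. Hence the chosen $v$ and $b$ satisfy

$$v\cdot w<b\quad(w\in F),\qquad v\cdot w\ge b-C_3\delta^2\quad(w\in E).\tag{7}$$

Applying (7) to $x'$ gives $|x^*-x|\le3\delta$, and so $\operatorname{dist}(x^*,M)\le4\delta$.

Consider an iteration, other than the first, that stores a training point $u$. Let $a$ be a nearest prototype to $u$ with the wrong label at that time.

*Case 1: $|u-a|>\delta$.* The prototype $a$ is either a training point of another class or a mirror image. In both cases $\operatorname{dist}(u,M)\le|u-a|+4\delta$. So $u$ is at distance at least $\frac15\max\{\delta,\operatorname{dist}(u,M)\}$ from every earlier prototype.

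The points for which this maximum lies in $[2^i\delta,2^{i+1}\delta]$ are thus $2^i\delta/5$-separated, and they lie within $2^{i+1}\delta$ of $M$. There are $O((2^i\delta)^{-n})$ of them. Summing over $i\ge0$ gives $O(\delta^{-n})$ iterations.

*Case 2: $|u-a|\le\delta$.* Then $a$ belongs to a pair $x,x^*$. Indeed, if $a$ is a training point, the presence of $u$ ensured that it received a mirror image. Also $|u-x|\le4\delta$, so $u\in E\cup F$. If $a=x^*$, then $u\in F$, and (7) makes $u$ strictly closer to $x$, a contradiction. Therefore $a=x$, $u\in E$ and $v\cdot u\le b$.

Put $t=\operatorname{dist}(u,M)\le\delta$. Take the box centred at $u$ with half-side $t/2$ along the normal at its nearest point of $M$, and half-side $\delta$ along $n$ orthogonal tangent directions. We choose these directions as a function of $u$ alone. If $t\ge C_4\delta^2$ with $C_4$ large, the box lies on the same side of $M$ as $u$ and within $(d+4)\delta$ of $x$. Every training point in it belongs to $E$.

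At a corner $w$ of the box that minimizes $v\cdot w$, we have $v\cdot(w-u)\le-t/2$. On the quarter-size copy of the box at that corner,

$$v\cdot w\le v\cdot u-t/4<b-C_3\delta^2.$$

By (7), this copy contains no training point.

So either $t<C_4\delta^2$, or one of $2^d$ boxes determined by $u$ is empty. Each box has volume at least $c\delta^nt$. Given $u$, the second event has probability at most $2^de^{-cN\delta^nt}$. The expected number of iterations in Case 2 is therefore

$$O(N\delta^2)+O\Big(N\int_0^\delta e^{-cN\delta^nt}\,dt\Big)=O(N\delta^2+\delta^{-n}).$$

Both terms equal $N^{(d-1)/(d+1)}$, and each iteration adds at most two prototypes. ∎

For comparison, a subset of the training set is *selective* if every training point is closer to a stored point of its own class than to every training point of another class. The rule of Ritter et al. (1975), the nets of Gottlieb et al. (2014) and the RSS algorithm of Flores-Velazco and Mount (2019) all return such subsets.

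Put $\rho=N^{-1/d}$ and choose $c\rho^{-n}$ points of $M$ more than $6\rho$ apart. With probability bounded away from zero, the ball of radius $\rho$ about any one of them contains training points of two classes. A selective subset must then contain a point within $3\rho$ of its centre. In the setting of Theorem 12, every selective method therefore stores $\Omega(N^{(d-1)/d})$ points in expectation. In the plane this is $\Omega(N^{1/2})$, while Algorithm 1 stores $O(N^{1/3})$.

## 4 Conclusion

For a smooth decision boundary, the leading cost of 1-NN prototypes comes entirely from the locally convex part. A curvature integral determines this cost up to a sharp factor of two. When no convex parts face each other, it gives both the exact leading term and the distribution of the optimal cells. For random training data we found the optimal order of compression whenever a convex point is present, and a simple algorithm that attains it for compact boundaries.

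Our results assume a fixed dimension, noise-free labels and boundaries without junctions. Within this setting, we have not determined the exact constant when convex parts face each other, or the exact exponent for a general saddle. We also do not know whether prototypes selected from the training set can match the order $N^{(d-1)/(d+1)}$.
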